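# The Minimax Risk of Transfer from Multiple Pre-trained Models for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study few-shot linear regression on a target domain when the learner receives $m$ models pre-trained on source domains, but no source data and no covariance matrix. Singh and Diggavi bounded the excess risk of a two-phase scheme for this problem. We determine the optimal excess risk up to constant factors, including its dependence on the condition number of the target covariance and on the number of unlabeled target inputs. A polynomial-time scheme attains it without knowing the rank or the noise level. The rate contains a term that is absent from bounds for learners that see the source data. We prove that no method based on the source weights and target samples can avoid this term, and that releasing the source Gram matrices removes it up to a logarithm.

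## 1 Introduction

Trained models are shared far more readily than their training data. A learner with few labels may therefore hold many related models while knowing nothing about the inputs on which they were fitted. It is natural to ask how much of the benefit of joint training survives in this situation.

Singh and Diggavi [1] posed this problem for linear regression in dimension $d$. Each of $m$ sources fits a model on $n_S$ samples, and the true source models span a subspace of dimension $l$. The target model lies within prediction distance $\epsilon$ of that subspace, and the target has $n_T\ll d$ labels. The noise variance is $\sigma^2$, and the input covariances satisfy $\Sigma_i\succeq r\Sigma_T$.

With an even split of the target samples and constant confidence, Theorem 1 of [1] bounds the excess risk after representation transfer by a multiple of
$$U=\epsilon^2+\frac{\sigma^2q}{n_T}+\frac{\sigma^2kd\log(\kappa_Sn_S)}{rn_S}.\tag{1}$$
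Here $k$ is the width of one source representation, $q$ is the dimension spanned by all learned representations, and $\kappa_S$ is a source condition number. Their Theorem 2 adds fine-tuning. Its bound is $\frac{\operatorname{Tr}\Sigma_T}{\lambda_{\min}(\Sigma_T)\,n_T}\,U$ plus a variance term.

These bounds leave three gaps. The source term does not decrease with $m$. Almost surely $q\ge\min\{m,d\}$, so more sources demand more target labels. Finally, the fine-tuning factor is at least $d/n_T$.

**Key Contributions:** Let $N\ge n_T$ count all target inputs, labeled or not, and let $\kappa$ be the condition number of $\Sigma_T$. We show that the minimax excess risk has order
$$\epsilon^2+\frac{\sigma^2l}{n_T}+\Phi(\kappa),\qquad 
\Phi(\kappa):=\frac{\sigma^2l}{rn_S}\left[\frac dm+\Big(1+\sqrt{\frac dm}\Big)\min\Big\{\kappa,\ 1+\sqrt{\frac dN}\Big\}\right].\tag{2}$$

- Under the assumptions of [1], where $N=n_T$ and $\kappa$ is unrestricted, we attain (2) with $\Phi(\infty)$. The same scheme attains $\Phi(\kappa)$ when each half of the sources is diverse (Theorem 1).
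- A second phase replaces $\epsilon^2$ by a quantity that is never larger, with no multiplicative loss beyond a constant (Theorem 2).
- A matching lower bound holds for all learners when $m$ is at most a constant times $dn_S$ (Theorem 3).
- If the sources also release their Gram matrices, the bracket in (2) falls to $1+d/m$, up to a logarithm (Proposition 1).

### 1.1 Related Work

The theory of shared linear representations mostly assumes access to source data [2, 3, 4]. Under the same covariance condition as ours, Du et al. [2] obtain the source term $\sigma^2ld\log(\kappa_Sn_S)/(rmn_S)$ by joint non-convex training. Sharp or nearly sharp rates for well-conditioned designs are given in [5, 6, 7, 8]. The terms $\epsilon^2$, $l/n_T$ and $ld/(mn_S)$ are familiar from this literature, and the scale $\sqrt{d/m}$ appears in the subspace lower bounds of [5, 7].

Two of these works are especially close to ours. Tian, Gu and Feng [6] take a singular value decomposition of the single-task estimates. Cai, Chakraborty and Kpotufe [7] show that this can be biased, and correct it by whitening with the source Gram matrices. Our learner does not have those matrices, and our covariances may be arbitrarily ill-conditioned. Transfer from pre-trained weights by ridge regression or interpolation is studied in [9, 10, 11] under other relations between the tasks. To our knowledge, the last term of (2) and its optimality are new.

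We use several existing ideas:

- Decomposing the cross product of two independent halves of a data matrix is the cross-data-matrix method of Yata and Aoshima [12].
- Sums of squared tail eigenvalues occur in the analysis of negative ridge penalties in [13]. Regression on noisy low-rank features is studied in [14, 15].
- Our selection rule is a standard penalized criterion [16, 17].
- The lower bound adapts the second moment method for spiked models [18, 19].
- Proposition 1 combines the whitening idea of [7] with optimal design [20].

### 1.2 Paper Organization

Section 2 fixes the model, Section 3 describes the scheme, and Section 4 states the results. Sections 5 and 6 prove the upper bounds. Section 7 proves the lower bound and Proposition 1, and Section 8 concludes.

## 2 Problem Setup and Notation

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal C(G)$ for a column space, and $\sigma_j(G)$ for the $j$th largest singular value. The matrix $Q_j(G)$ holds the top $j$ right singular vectors from one fixed decomposition of $G$, or all of them if there are fewer than $j$. A random vector $x$ is $\rho$-subgaussian if $\mathbb Ee^{\langle u,x\rangle}\le e^{\rho^2\|u\|^2/2}$ for all $u$. The symbol $\lesssim$ hides constants that depend only on $\rho$.

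**Setup:** Task $i\in[m]\cup\{T\}$, where $m\ge2$, generates independent samples
$$y=x^\top\theta_i^*+z,\qquad \theta_i^*=B_i^*w_i^*,\qquad B_i^*\in\mathbb R^{d\times k}.$$
The input $x$ is centered with covariance $\Sigma_i\succ0$. The noise $z\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $x$.

Let $V^*\in\mathbb R^{d\times l}$, with $l\ge k$, be an orthonormal basis for the span of the source representations. Write $\Theta^*=[\theta_1^*,\dots,\theta_m^*]=V^*W$ with $W\in\mathbb R^{l\times m}$.

Source $i$ minimizes $\|y_i-X_iB_iw_i\|^2$ on its $n_S$ samples. Every vector can be written as $B_iw_i$, so the pre-trained model is the least squares solution
$$\hat\theta_i=\hat B_i\hat w_i=(X_i^\top X_i)^{-1}X_i^\top y_i.$$
The learner receives $\hat\Theta=[\hat\theta_1,\dots,\hat\theta_m]$, together with $n_T\le d$ labeled and $N-n_T\ge0$ unlabeled target samples. Our scheme uses the full models $\hat\theta_i$, whereas the algorithm of [1] discards the heads $\hat w_i$.

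Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_T$, and let $\kappa=\lambda_1/\lambda_d$. Put $\|u\|_T=\|\Sigma_T^{1/2}u\|$, with associated distance $\operatorname{dist}_T$. The excess risk is
$$\operatorname{EER}(\hat\theta)=\|\hat\theta-\theta_T^*\|_T^2 .$$

## 3 Learning with Multiple Pre-trained Models

The target is related to the sources as in [1].

**Assumption 1.** We have $\theta_T^*=V^*\tilde w+\Delta$, where $\Delta\perp\mathcal C(V^*)$ and $\|\Delta\|_T\le\epsilon$.

Reserve $n=\lfloor n_T/2\rfloor$ labeled samples $(X,y)$. From the other target inputs, form two disjoint batches $X',X''$ with $M=\lfloor N/4\rfloor$ rows each. Divide the sources into a set $A$ of size $\lfloor m/2\rfloor$ and its complement $B$. The subscripts $A$ and $B$ select the corresponding columns of a matrix. Let $K=\lfloor n_T/C_0\rfloor$, where $C_0$ is a large constant depending only on $\rho$.

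### 3.1 Phase 1: Transferring the source models to the target

For a matrix $D$ with $d$ rows and for $0\le j\le K$, define
$$\mathcal S_j(D)=\mathcal C\big(DD^\top X'^\top\,Q_j(X''DD^\top X'^\top)\big).$$
Our representation at level $j$ is
$$\mathcal V_j=\mathcal S_j(\hat\Theta)+\mathcal C\big(\hat\Theta_B\,Q_j(\hat\Theta_A^\top\hat\Theta_B)\big).\tag{3}$$
The first summand compares the models through their predictions on target inputs. The second compares their weights directly. They yield the two branches of the minimum in (2).

The level is chosen from the data. Consider subspaces $\mathcal M_a$ indexed by pairs $a=(j,p)$ and increasing in each coordinate, and write $|a|=j+p$. Let $\hat\theta_a$ minimize $\|y-X\theta\|^2$ over $\mathcal M_a$. Let $n\hat\sigma^2$ be the residual sum of squares of the largest subspace. We output $\hat\theta_{\hat a}$, where
$$\hat a\in\arg\min_a\ \|y-X\hat\theta_a\|^2+112\,\hat\sigma^2|a|.\tag{4}$$
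The model $\theta_{\mathrm{Phase}_1}$ is this output for the family $\mathcal M_{j,0}=\mathcal V_j$, $0\le j\le K$.

### 3.2 Phase 2: Fine-tuning outside the source span

To learn $\Delta$, we add directions that do not come from the sources and refit them together with the head. The model $\theta_{\mathrm{Phase}_2}$ is the output of (4) for
$$\mathcal M_{j,p}=\mathcal V_j+\mathcal S_p(I_d),\qquad 0\le j,p\le K.$$
Unlike the second phase of [1], this step does not interpolate the labels. The whole scheme takes three singular value decompositions and $O(K^2)$ least squares fits. It uses none of $l,\sigma,r,\epsilon,\kappa$ or $n_S$.

## 4 Main Results

### 4.1 Theoretical results for representation transfer: Phase 1

**Assumption 2 (Subgaussian features).** For every task $i$, the vector $\Sigma_i^{-1/2}x$ is $\rho$-subgaussian.

**Assumption 3 (Covariance dominance).** For some $r>0$, $\Sigma_i\succeq r\Sigma_T$ for all $i\in[m]$.

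**Assumption 4 (Diverse sources).** $\sigma_l^2(W)\ge m/l$.

**Assumption 5 (Target head).** The head $w_T^*$ is fixed, or random and independent of all inputs and noise, and $\mathbb E\|\tilde w\|^2\le1$.

One branch of the bound uses a stronger form of Assumption 4.

**Assumption 4⁺.** Both $\sigma_l^2(W_A)$ and $\sigma_l^2(W_B)$ are at least $m/(2l)$.

**Note on Assumptions:** Assumptions 1–5 follow from those of [1] up to constants, which only rescale $\Phi$. Assumption 4⁺ holds up to a constant, with high probability, when the columns of $\sqrt l\,W$ are independent, isotropic and subgaussian and $m/l$ is large (see Claim 1).

Fix $\delta\in(0,1/2)$ and put $t=\log(1/\delta)$. All upper bounds assume
$$n_S\ge C_0\big(d+\log(m/\delta)\big),\qquad n_T\ge C_0(l+t).\tag{5}$$
In particular $l\le K$ and $t\le d$. Set $\Phi_*=\Phi(\kappa)$ if Assumption 4⁺ holds and $t\le m$. Otherwise set $\Phi_*=\Phi(\infty)$.

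**Lemma 1.** Under Assumptions 2–4, with probability at least $1-\delta/4$,
$$\operatorname{dist}_T^2(V^*w,\mathcal V_l)\lesssim\Phi_*\|w\|^2\quad\text{for all }w\in\mathbb R^l.$$

**Theorem 1 (Phase 1).** Under Assumptions 1–5, with probability at least $1-\delta$ over the inputs and noise,
$$\mathbb E[\operatorname{EER}(\theta_{\mathrm{Phase}_1})]\lesssim\epsilon^2+\frac{\sigma^2(l+t)}{n_T}+\Phi_*,$$
where the expectation is over the target head.

**Discussion:** Treating $m\le d$ and $m>d$ separately gives
$$\Phi(\infty)\asymp\frac{\sigma^2l}{rn_S}\Big(1+\frac dm\Big)\Big(1+\sqrt{\frac{\min\{m,d\}}N}\Big).\tag{6}$$
Since $\hat\Theta$ has a density, $q\ge\min\{m,d\}$ almost surely. The bound (1) requires $n_T\gtrsim q$, and then the last factor in (6) is bounded.

Hence, wherever (1) applies, Theorem 1 replaces $q$ by $l$ and divides the source term by a factor of order $k\log(\kappa_Sn_S)\min\{m,d\}/l$. It also applies when there are far more sources than target labels.

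### 4.2 Theoretical results for the overall scheme: Phase 1 + Phase 2

Define
$$\gamma_p=\lambda_{p+1}+\Big(\frac1N\sum_{i>p}\lambda_i^2\Big)^{1/2},\qquad 
\mathcal A(\Delta)=\min\Big\{\|\Delta\|_T^2,\ \min_{0\le p\le K}\Big(\gamma_p\|\Delta\|^2+\frac{\sigma^2p}{n_T}\Big)\Big\}.$$

**Theorem 2 (Phase 1 + Phase 2).** Under Assumptions 1–5, with probability at least $1-\delta$,
$$\mathbb E[\operatorname{EER}(\theta_{\mathrm{Phase}_2})]\lesssim\mathbb E[\mathcal A(\Delta)]+\frac{\sigma^2(l+t)}{n_T}+\Phi_*.$$

**Discussion:** We always have $\mathcal A(\Delta)\le\epsilon^2$. Thus Theorem 2 keeps the gains of Theorem 1, and it removes both the factor $\operatorname{Tr}\Sigma_T/(\lambda_dn_T)\ge d/n_T$ and the interpolation variance from [1, Theorem 2].

The approximation error also shrinks as $n_T$ grows. Since $\gamma_p\le2\operatorname{Tr}\Sigma_T/(p+1)$, optimizing over $p$ gives
$$\mathcal A(\Delta)\lesssim\sigma\|\Delta\|\sqrt{\frac{\operatorname{Tr}\Sigma_T}{n_T}}+\|\Delta\|^2\,\frac{\operatorname{Tr}\Sigma_T}{n_T}.$$

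### 4.3 Optimality

A *learner* is any possibly randomized function of $\hat\Theta$ and the target samples. It may know all scalar parameters. This covers any use of factors $\hat B_i,\hat w_i$ computed from $\hat\theta_i$, and any form of fine-tuning.

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $\bar\kappa\in[1,\infty]$, and suppose that
$$l\le c\min\{m,d\},\qquad 1\le n_T\le cd,\qquad n_S\ge2d,\qquad m\le c\,dn_S.$$
For every learner there is an instance with Gaussian inputs, satisfying Assumptions 1–5, Assumption 4⁺ and $\kappa\le\bar\kappa$, on which
$$\operatorname{EER}(\hat\theta)\ge c\Big(\epsilon^2+\frac{\sigma^2l}{n_T}+\Phi(\bar\kappa)\Big)$$
with probability at least $1/4$. If the learner also sees all source data, the same holds with $\sigma^2ld/(rmn_S)$ in place of $\Phi(\bar\kappa)$.

The instances have $k=l$ and $\mathbb E\tilde w\tilde w^\top=I_l/l$, so they also meet the distributional assumption of [1]. Fixing the worst head gives the statement for every $k\le l$.

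**Proposition 1.** Suppose the sources also release $X_i^\top X_i$. Under Assumptions 1–5, there is an estimator that satisfies the bound of Theorem 1 with $\Phi_*$ replaced by
$$\frac{\sigma^2l}{rn_S}\Big(1+\frac dm\Big)\log\frac{d+m}\delta.$$

**Discussion:** At constant confidence, Theorems 1–3 identify (2) as the minimax rate in their common range. Withholding the source data costs only a constant factor in each of these cases:

- The covariate shift is moderate: $rn_S\ge d$.
- The conditioning is moderate: $\kappa\le\sqrt{d/m}$.
- There are enough target inputs: $m\le\min\{d,N\}$.

In the first case, (6) gives $\Phi(\infty)\lesssim\frac{\sigma^2l}{rn_S}(\frac dm+\frac d{n_T})$, whose second term is at most $\sigma^2l/n_T$. In the other two, the bracket in (2) is $O(d/m)$.

Outside these cases the cost can be polynomial. Take $\epsilon=0$, $m=d$, $N=n_T=rn_S$ and $\bar\kappa\ge\sqrt{d/n_T}$. With weights alone, the optimal risk has order $(\sigma^2l/n_T)\sqrt{d/n_T}$. With the Gram matrices it is $O(\sigma^2l\log d/n_T)$.

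## 5 Proof for Phase 1 training

Write $s^2=\sigma^2/(rn_S)$. In the upper bound proofs, "with high probability" means with probability at least $1-\delta/100$. Each of Lemmas 1–3 uses fewer than 25 such events. We begin with two standard facts.

**Claim 1** ([21, Theorem 4.6.1]). Let $Z$ have $n$ independent isotropic $\rho$-subgaussian rows. Let $\mathcal L$ be a fixed subspace with $n\ge C_\rho(\dim\mathcal L+x)$. With probability at least $1-2e^{-x}$,
$$\tfrac n2\|u\|^2\le\|Zu\|^2\le\tfrac{3n}2\|u\|^2\quad\text{for all }u\in\mathcal L.$$

**Claim 2.** Let $Z$ have $n$ independent $\varrho$-subgaussian rows, and let $G$ be fixed. For an absolute constant $C$, with probability at least $1-e^{-x}$,
$$\|ZG\|\le C\varrho\big(\|G\|_F+\sqrt{n+x}\,\|G\|\big).$$

*Proof.* For a unit vector $u$, the vector $Z^\top u$ is $\varrho$-subgaussian. The inequality of [22] gives $\|G^\top Z^\top u\|^2\le\varrho^2(2\|G\|_F^2+3x'\|G\|^2)$ with probability at least $1-e^{-x'}$. Take $x'=x+n\log5$ and a union bound over a $1/2$-net of the sphere with at most $5^n$ points. ∎

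### 5.1 Supporting results

For a matrix $D$, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H=\Sigma_T^{1/2}DD^\top\Sigma_T^{1/2}$. Put
$$\gamma_j(D)=\mu_{j+1}+\Big(\frac1N\sum_{i>j}\mu_i^2\Big)^{1/2}.$$

**Lemma 2.** If $D$ is independent of $X',X''$, then with high probability
$$\operatorname{dist}_T^2(D\alpha,\mathcal S_j(D))\lesssim\gamma_j(D)\|\alpha\|^2\quad\text{for all }\alpha\text{ and all }0\le j\le K.$$

*Proof.* Let $Z'=X'\Sigma_T^{-1/2}/\sqrt M$ and $Z''=X''\Sigma_T^{-1/2}/\sqrt M$. By Claim 1, both matrices shrink vectors in the top $K$ eigenspace of $H$ by a factor of at most $\sqrt2$.

Fix $j$, write $\gamma=\gamma_j(D)$, and let $\Pi$ project onto the top $j$ eigenspace of $H$. Define
$$L=HZ'^\top,\qquad L_0=\Pi L,\qquad L_1=(I-\Pi)L.$$
Claim 2 with $x=M$ gives $\|L_1\|\lesssim\gamma$. Since $L_1$ has $M$ columns, $\|L_1\|_F\le\sqrt M\|L_1\|$. A second application, conditional on $X'$, therefore gives $\|Z''L_1\|\lesssim\gamma$. These two bounds hold for all $j\le K$ outside an event of probability $2(K+1)e^{-M}$. By (5), the total failure probability is below $\delta/100$ when $C_0$ is large.

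Let $P$ project onto the top $j$ right singular vectors of $Z''L=X''DD^\top X'^\top/M$. Then $\Sigma_T^{1/2}\mathcal S_j(D)=\mathcal C(LP)$. Because $L_0$ has rank at most $j$,
$$\|Z''L(I-P)\|=\sigma_{j+1}(Z''L)\le\|Z''L_1\|.$$
It follows that
$$\|L(I-P)\|\le\sqrt2\,\|Z''L_0(I-P)\|+\|L_1\|\le2\sqrt2\,\|Z''L_1\|+\|L_1\|\lesssim\gamma.\tag{7}$$

By polar decomposition, $\Sigma_T^{1/2}D\alpha=H^{1/2}\beta$ with $\|\beta\|\le\|\alpha\|$. Split this vector as $u_++u_-$, where $u_+$ is its component along eigenvalues of $H$ greater than $\gamma$. Then $\|u_-\|^2\le\gamma\|\alpha\|^2$. Since $\gamma\ge\mu_{j+1}$, we have $u_+=Hg$ for some $g\in\mathcal C(\Pi)$ with $\gamma\|g\|^2\le\|\alpha\|^2$.

The lower bound on $Z'$ provides $e\in\mathbb R^M$ with $\Pi Z'^\top e=g$ and $\|e\|\le\sqrt2\|g\|$. Thus $L_0e=u_+$, and by (7),
$$\|u_+-LPe\|\le\|L_1e\|+\|L(I-P)e\|\lesssim\gamma\|g\|\le\sqrt\gamma\,\|\alpha\|.$$
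Adding the bound on $u_-$ completes the proof. ∎

**Proof of Lemma 1.** By Claim 1 and Assumption 3, with high probability
$$(X_i^\top X_i)^{-1}\preceq\frac2{rn_S}\Sigma_T^{-1}\quad\text{for all }i\in[m].\tag{8}$$
Condition on such designs. The columns of $F=\hat\Theta-\Theta^*$ are then independent centered Gaussian vectors with covariance at most $2s^2\Sigma_T^{-1}$. Claim 2 and $t\le d$ give, with high probability,
$$\|\Sigma_T^{1/2}F\|^2\lesssim s^2(d+m).\tag{9}$$

*The first summand of (3).* The matrix $\Theta^*$ has rank $l$, and $\hat\Theta$ has rank at most $\min\{m,d\}$. Weyl's inequality therefore gives
$$\gamma_l(\hat\Theta)\le\|\Sigma_T^{1/2}F\|^2\big(1+\sqrt{\min\{m,d\}/N}\big).$$
Take $\alpha=W^\dagger w$. Then $\|\alpha\|^2\le l\|w\|^2/m$ and $V^*w=\hat\Theta\alpha-F\alpha$. Lemma 2, (9) and (6) yield
$$\operatorname{dist}_T^2(V^*w,\mathcal S_l(\hat\Theta))\lesssim\Phi(\infty)\|w\|^2.$$

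*The second summand of (3).* Now suppose that Assumption 4⁺ holds and $t\le m$. Put $\hat W=V^{*\top}\hat\Theta=W+V^{*\top}F$. Then
$$\hat\Theta_A^\top\hat\Theta_B=\hat W_A^\top\hat W_B+E,\qquad E=F_A^\top(I-V^*V^{*\top})F_B.$$
The columns of $F$ are $\varsigma$-subgaussian with $\varsigma^2=2s^2/\lambda_d$. Since $l,t\le m$, Claim 2 gives $\|V^{*\top}F\|^2\lesssim\varsigma^2m$ with high probability.

Conditionally on $F_A$, Claim 2 also gives $\|E\|\lesssim\varsigma\sqrt m\,\|F_A\|$ with high probability. By (9), $\|F_A\|\lesssim\varsigma\sqrt{d+m}$. Hence, for $\omega=C\varsigma^2\sqrt{m(d+m)}$ with $C$ large,
$$\|E\|\le\omega,\qquad\|V^{*\top}F\|^2\le\omega,\qquad\frac{\lambda_1\omega l}m\lesssim\kappa s^2l\Big(1+\sqrt{\frac dm}\Big).\tag{10}$$

If $m/(2l)<4\omega$, approximate $V^*w$ by zero. The squared error is at most $\lambda_1\|w\|^2\le8\lambda_1\omega l\|w\|^2/m$.

Otherwise $\sigma_l(\hat W_A)\ge2\sqrt\omega-\sqrt\omega=\sqrt\omega$. Let $P$ project onto the top $l$ right singular vectors of $\hat\Theta_A^\top\hat\Theta_B$. The next singular value is at most $\|E\|$, so $\|\hat W_A^\top\hat W_B(I-P)\|\le2\omega$. Therefore
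$$\|\hat W_B(I-P)\|\le2\sqrt\omega,\qquad\|W_B(I-P)\|\le3\sqrt\omega.$$
Take $\alpha=W_B^\dagger w$, so that $\|\alpha\|^2\le2l\|w\|^2/m$. Then
$$\|\hat\Theta_BP\alpha-V^*w\|_T=\|F_BP\alpha-V^*W_B(I-P)\alpha\|_T\le\big(\|\Sigma_T^{1/2}F\|+3\sqrt{\lambda_1\omega}\big)\|\alpha\|.$$

In both cases, (9) and (10) bound the squared error by a multiple of $s^2l\,[d/m+\kappa(1+\sqrt{d/m})]\,\|w\|^2$. Taking the better of the two summands gives $\Phi(\kappa)$. ∎

**Lemma 3 (Selection).** Let $a$ range over $\{0,\dots,K\}\times\{0\}$ or over $\{0,\dots,K\}^2$. Let the subspaces $\mathcal M_a$ be increasing and independent of the reserved inputs and noise, with $\dim\mathcal M_a\le2|a|$. With probability at least $1-\delta/4$, simultaneously for all target heads, the rule (4) satisfies
$$\operatorname{EER}(\hat\theta_{\hat a})\lesssim\min_a\Big\{\operatorname{dist}_T^2(\theta_T^*,\mathcal M_a)+\frac{\sigma^2(|a|+t)}{n_T}\Big\}.$$

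*Proof.* Let $\mathcal L$ be the sum of the largest $\mathcal M_a$ and $\mathcal C(B_T^*)$. Its dimension is at most $5K\le n/2$. By Claim 1, with high probability $\|Xu\|^2\asymp n\|u\|_T^2$ on $\mathcal L$.

Write $y=f+z$ with $f=X\theta_T^*$, and let $P_a$ project onto $X\mathcal M_a$. Conditionally on $X$, chi-square tail bounds give, each with high probability,
$$\|z\|^2\le2\sigma^2n,\qquad\operatorname{dist}^2(z,X\mathcal L)\ge\frac{\sigma^2n}4,\qquad\|P_az\|^2\le\sigma^2(7|a|+Ct)\ \text{ for all }a.$$
The last bound uses $\mathbb P(\chi^2_\nu>2\nu+3x)\le e^{-x}$ with $x=|a|+\log(300/\delta)$, and $\sum_ae^{-|a|}<3$. None of these events depends on the head.

Fix $a$, and put $f_a=P_af$ and $\hat f=X\hat\theta_{\hat a}$. Since $f\in X\mathcal L$,
$$\sigma^2n/4\le n\hat\sigma^2\le\|y-f_a\|^2\le2\|f-f_a\|^2+4\sigma^2n.\tag{11}$$
The definition of $\hat a$ gives
$$\|\hat f-f\|^2\le\|f_a-f\|^2+2\langle z,\hat f-f_a\rangle+112\hat\sigma^2(|a|-|\hat a|).$$
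The vector $\hat f-f_a$ lies in $X\mathcal M_{a\vee\hat a}$, where $\vee$ is the coordinatewise maximum. Hence
$$2\langle z,\hat f-f_a\rangle\le4\|P_{a\vee\hat a}z\|^2+\tfrac12\|\hat f-f\|^2+\tfrac12\|f_a-f\|^2.$$
The first term on the right is at most $28\sigma^2(|a|+|\hat a|)+4C\sigma^2t$. By the lower bound in (11), the penalty cancels $28\sigma^2|\hat a|$. The upper bound in (11) and $|a|\le n$ then give
$$\|\hat f-f\|^2\lesssim\|f_a-f\|^2+\sigma^2(|a|+t).$$
Divide by $n$ and use the norm equivalence on $\mathcal L$. ∎

### 5.2 Proof of Theorem 1

By Lemma 1 and Assumption 1,
$$\operatorname{dist}_T^2(\theta_T^*,\mathcal V_l)\lesssim\epsilon^2+\Phi_*\|\tilde w\|^2.$$
Apply Lemma 3 with $a=(l,0)$. Both lemmas hold for all heads at once, so we may average over the head and use Assumption 5. ∎

## 6 Proof for Phase 2 training

**Proof of Theorem 2.** Lemma 2 with $D=I_d$ gives $\operatorname{dist}_T^2(\Delta,\mathcal S_p(I_d))\lesssim\gamma_p\|\Delta\|^2$ for all $p\le K$. Together with Lemma 1, this yields
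$$\operatorname{dist}_T^2(\theta_T^*,\mathcal M_{l,p})\lesssim\Phi_*\|\tilde w\|^2+\min\{\|\Delta\|_T^2,\ \gamma_p\|\Delta\|^2\}.$$
Apply Lemma 3 with $a=(l,p)$, minimize over $p$, and average over the head. ∎

## 7 Proofs for the optimality results

The main construction hides one direction $v$ in both the source models and the target inputs, at a strength below the spectral detection threshold of each. The two strengths multiply in the excess risk. The labels do carry information about $v$, so we need a quantitative bound on the correlation that an estimator can reach.

### 7.1 A bound on the achievable correlation

**Lemma 4.** Let $v$ be uniform on the unit sphere of $\mathbb R^{d'}$, and let $\tau\in(0,1]$ satisfy $\tau^2\sqrt{d'}\ge64$. Given $v$, observe finitely many independent vectors. Each has its own known parameters $(\mu,\eta)$ and is of one of two types:

- **Type I:** $\mathcal N(\mu v,I+\eta vv^\top)$, with $-1<\eta\le0$.
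- **Type II:** an equal mixture of $\mathcal N(\pm\mu v,I+\eta vv^\top)$, with $|\eta|\le1/2$.

Suppose that, summing over the observations of each type,
$$\sum_{\rm I}\mu^2\le\frac{d'\tau^2}{32},\qquad\sum_{\rm I}\eta^2+\sum_{\rm II}(\eta^2+\mu^4)\le\frac{d'}{32}.\tag{12}$$
Then every unit vector $f$ computed from the observations and independent randomness satisfies $\mathbb P(\langle f,v\rangle\ge\tau)\le1/4$.

*Proof.* Condition on the extra randomness. Let $\mathbb E_0$ denote expectation when all observations are standard Gaussian, and let $L_v$ be the likelihood ratio against that law. Put
$$Y=\mathbb E_v[L_v\mathbf 1\{\langle f,v\rangle\ge\tau\}].$$
The probability to be bounded is $\pi=\mathbb E_0Y$.

Let $v'$ be an independent copy of $v$, and let $R=\langle v,v'\rangle$. The vector $\mathbb E_v[vL_v\mathbf 1\{\langle f,v\rangle\ge\tau\}]$ has norm at least $\tau Y$. Expanding its squared norm and subtracting $\tau^2Y^2/2$ gives
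$$\tfrac{\tau^2}2Y^2\le\mathbb E_{v,v'}\big[R\,\mathbf 1\{R\ge\tau^2/2\}L_vL_{v'}\big].$$
By Jensen's inequality,
$$\tfrac{\tau^2}2\pi^2\le\mathbb E_{v,v'}\big[R\,\mathbf 1\{R\ge\tau^2/2\}\,\mathbb E_0L_vL_{v'}\big].\tag{13}$$

The inner expectation is a product over the observations. Let $\ell_\mu$ be the density ratio of $\mathcal N(\mu,1+\eta)$ to $\mathcal N(0,1)$. For $|R|<1$ and $\xi\sim\mathcal N(0,1+R)$, completing the square gives
$$\mathbb E\ell_\mu(\xi)=(1-\eta R)^{-1/2}\exp\frac{\mu^2R}{2(1-\eta R)}.$$
For standard Gaussian $u$, rotating the pair $(\langle u,v\rangle,\langle u,v'\rangle)$ by $45^\circ$ gives independent variables with variances $1\pm R$. Apply the last formula to each, with the means rotated in the same way. We obtain
$$\mathbb E_0\big[\ell_\mu(\langle u,v\rangle)\,\ell_{\pm\mu}(\langle u,v'\rangle)\big]=(1-\eta^2R^2)^{-1/2}\exp\frac{\pm\mu^2R}{1\mp\eta R}.$$

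Let $0\le R<1$. By Bernoulli's inequality and $\eta\le0$, a Type I factor is at most $(1-R^2)^{-\eta^2/2}e^{\mu^2R}$. A Type II factor equals
$$(1-\eta^2R^2)^{-1/2}\exp\Big(\frac{\eta\mu^2R^2}{1-\eta^2R^2}\Big)\cosh\Big(\frac{\mu^2R}{1-\eta^2R^2}\Big).$$
Since $\eta^2R^2\le1/4$ and $\cosh x\le e^{x^2/2}$, its logarithm is at most
$$R^2\big(\tfrac23\eta^2+\tfrac43|\eta|\mu^2+\tfrac89\mu^4\big)\le2R^2(\eta^2+\mu^4).$$

The density of $R$ is at most $\sqrt{d'}(1-R^2)^{(d'-3)/2}$. On $R\ge\tau^2/2$ we have $R\le2R^2/\tau^2$. By (12), the density times $\mathbb E_0L_vL_{v'}$ is therefore at most
$$\sqrt{d'}\exp\Big[-R^2\Big(\frac{d'-3}2-\frac{d'}{16}-\frac{d'}{16}\Big)\Big]\le\sqrt{d'}\,e^{-d'R^2/4}.$$
The right side of (13) is thus at most $2/\sqrt{d'}$. Hence $\pi^2\le4/(\tau^2\sqrt{d'})\le1/16$. ∎

Two observations connect Lemma 4 to regression.

*Regression samples are of Type I.* Let $x=\zeta v+g$ and $y=b\langle x,v\rangle+z$, where $\zeta\sim\mathcal N(0,h)$ and $g\sim\mathcal N(0,I)$ are independent. Given $v$, the input has covariance $I+hvv^\top$. The pair $(\zeta,y)$ is independent of $v$. Given this pair and $v$, the vector $x$ is of Type I, with
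$$\eta=-\frac{b^2}{b^2+\sigma^2},\qquad\mu=\zeta+\frac{b(y-b\zeta)}{b^2+\sigma^2},\qquad\mathbb E\mu^2=h+|\eta|.\tag{14}$$
An unlabeled input is the case $b=0$.

*Small risk forces correlation.* Suppose that $\|f-v\|^2+h\langle f-v,v\rangle^2<(1+h)/4$. Then $\langle f,v\rangle>1/2$ and $\|f\|\le\frac32\sqrt{1+h}$. Consequently
$$\Big\langle\frac f{\|f\|},v\Big\rangle\ge\tau:=\frac1{3\sqrt{1+h}}.\tag{15}$$

### 7.2 Proof of Theorem 3

It suffices to treat the four terms separately and take the largest. We choose a small absolute constant $c_1$ first, and then a much smaller $c$. Note that $m,d\ge1/c$. In parts (a)–(c), the learner may see all source data.

**(a) The term $\sigma^2l/n_T$.** Fix $V^*$ and a matrix $W$ satisfying Assumption 4⁺. Let $\Sigma_T=\lambda I$ and $\Sigma_i=r\lambda I$, with $\lambda=\sigma^2l/(16n_T)$. Take $\Delta=0$ and $\tilde w$ uniform on $\{\pm l^{-1/2}\}^l$.

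Two heads that differ in one sign give data laws with Kullback–Leibler divergence $1/8$, and hence total variation at most $1/4$. Each coordinate of $V^{*\top}\hat\theta$ therefore has the wrong sign with probability at least $3/8$. So the fraction of wrong signs is at least $1/8$ with probability at least $1/4$. On that event $\operatorname{EER}\ge\lambda/8$.

**(b) The term $\epsilon^2$.** Assume $\epsilon>0$. Fix $V^*=[v_1,\dots,v_l]$ and $W$ as in (a), and let $\Sigma_T=I$ and $\Sigma_i=rI$. Draw $v$ uniformly from the unit sphere of $\mathcal C(V^*)^\perp$, which has dimension $d'\ge d/2$. Put $B_T^*=V^*+\epsilon v\mathbf 1^\top$ and $w_T^*=e_J$, with $J$ uniform on $[l]$. Then $\theta_T^*=v_J+\epsilon v$.

Reveal $J$ and subtract $\langle x,v_J\rangle$ from each label. The source data are independent of $v$, and (14) applies with $h=0$ and $b=\epsilon$. Both sums in (12) have expectation at most $n_T\le cd$. By Markov's inequality, (12) holds for $\tau=1/3$ with probability at least $0.9$.

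Apply Lemma 4 and (15) to the projection of $\hat\theta/\epsilon$ onto $\mathcal C(V^*)^\perp$. This gives $\operatorname{EER}\ge\epsilon^2/4$ with probability above $1/2$ on average over $v$, and hence for some $v$.

**Common construction for (c) and (d).** Draw $V^*=[v_1,\dots,v_l]$ uniformly among orthonormal frames. For $h\ge0$, set
$$\Sigma_T=I+hV^*V^{*\top},\qquad\theta_T^*=bv_J,\qquad J\text{ uniform on }[l].$$
The entries of $W$ will be independent and $\sqrt\upsilon$-subgaussian with variance $\upsilon$. Set $b^2=\upsilon l/3$. By Claim 1, with probability at least $0.9$,
$$\min\{\sigma_l^2(W_A),\sigma_l^2(W_B)\}\ge\frac{\upsilon m}6=\frac{b^2m}{2l}.$$
Call $W$ *valid* in this case.

Multiplying all inputs by $b$ and dividing all models by $b$ preserves the labels, the risk, $r$ and $\kappa=1+h$. For valid $W$, it produces an instance that satisfies Assumption 4⁺ and has $\tilde w=e_J$. Since $b$ is known, we may argue before this rescaling.

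Reveal $J$ and all $v_j$ with $j\ne J$. Then $v=v_J$ is uniform on the unit sphere of their orthogonal complement, which has dimension $d'\ge d/2$. We project all observed vectors onto this complement. In both constructions, the discarded components are conditionally independent of $v$ and of the projected vectors, given the revealed variables. They therefore count as independent randomness.

Reveal also the pairs $(\zeta,y)$ of (14). The target samples then contribute at most $hN+n_T$ in expectation to the first sum in (12), and at most $n_T$ to the second.

Take $\tau$ as in (15), and suppose that the hypotheses of Lemma 4 hold with probability at least $0.9$. If $f$ is the projection of $\hat\theta/b$, then
$$\operatorname{EER}\ge b^2\big(\|f-v\|^2+h\langle f-v,v\rangle^2\big).$$
With probability at least $0.9\cdot\frac34-0.1>\frac12$, the matrix $W$ is valid and
$$\operatorname{EER}\ge\frac{b^2(1+h)}4=\frac{\upsilon l(1+h)}{12}.\tag{16}$$
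Hence (16) holds with probability at least $1/2$ for some fixed valid $(V^*,W)$. It remains to choose the parameters and check the hypotheses of Lemma 4.

**(c) The term $s^2ld/m$.** Take $h=0$ and $\Sigma_i=rI$. Let the entries of $W$ be uniform on $\{\pm\sqrt\upsilon\}$, with $\upsilon=c_1s^2d/m$.

Reveal $W$, subtract the known part of each source label, and divide each source input by $\sqrt r$. By (14), each of the $mn_S$ source samples is of Type I, with
$$\mathbb E\mu^2=|\eta|\le\frac{r\upsilon}{\sigma^2}=\frac{c_1d}{mn_S}.$$
Both sums in (12) have expectation at most $(c_1+c)d$. Markov's inequality verifies the hypotheses, and (16) gives the term.

**(d) The last term of $\Phi$.** Set
$$1+h=\max\Big\{1,\ \min\big\{\bar\kappa,\ c_1\sqrt{d/N}\big\}\Big\},\qquad\psi=c_1\sqrt{d/m},\qquad\omega=\frac{2h+1}{2h+2}\in[\tfrac12,1).$$
Let $\Sigma_i=r\big(I+(2h+1)V^*V^{*\top}\big)$. Then $\Sigma_i\succeq r\Sigma_T$ and $r\Sigma_i^{-1}=I-\omega V^*V^{*\top}$. Put $\nu=n_S-d+1\ge n_S/2$ and $s_0^2=\sigma^2/(r\nu)\ge s^2$.

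For a Gaussian design and a fixed vector $u$, the variable $u^\top(X_i^\top X_i)^{-1}u$ has the law of $u^\top\Sigma_i^{-1}u/\chi^2_\nu$. Comparing characteristic functions, we may therefore generate the source models as
$$\hat\theta_i=\theta_i^*+\frac{s_0}{\sqrt{\chi_i}}\big(I-\omega V^*V^{*\top}\big)^{1/2}g_i,$$
with independent $\chi_i\sim\chi_\nu^2/\nu$ and $g_i\sim\mathcal N(0,I_d)$.

Let the entries of $W$ be independent copies of $s_0(\sqrt\omega\,g+\sqrt\psi\,\xi)$, where $g$ is standard Gaussian and $\xi$ is an independent random sign. Thus $\upsilon=s_0^2(\omega+\psi)$. The Gaussian part nearly replaces the noise that is missing along $V^*$.

Reveal the $\chi_i$, but not $W$. Given $V^*$, $\chi_i$ and the sign vector $\xi_i\in\{\pm1\}^l$ of column $i$,
$$\frac{\sqrt{\chi_i}}{s_0}\hat\theta_i\sim\mathcal N\Big(\sqrt{\psi\chi_i}\,V^*\xi_i,\ I+\omega(\chi_i-1)V^*V^{*\top}\Big).$$
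The signs are hidden. The projection of this vector is therefore of Type II, with $\mu_i^2=\psi\chi_i$ and $\eta_i=\omega(\chi_i-1)$, provided that $|\eta_i|\le1/2$. We now check the hypotheses of Lemma 4.

1. The probability that some $|\eta_i|$ exceeds $1/2$ is at most $2me^{-\nu/32}\le n_S^2e^{-n_S/64}$. This is below $0.01$, since $n_S\ge2/c$.
2. The first sum in (12), multiplied by $1+h$, has expectation at most $(1+h)(hN+n_T)$. This is at most $cd$ if $h=0$, and at most $(1+h)^2N\le c_1^2d$ otherwise. The permitted value is $d'/288$.
3. We have $\operatorname{Var}\chi_i\le4/n_S$ and $\mathbb E\chi_i^2\le2$. So the second sum has expectation at most $n_T+4m/n_S+2m\psi^2\le(5c+2c_1^2)d$.
4. Since $1+h\le\max\{1,c_1\sqrt d\}$, we have $\tau^2\sqrt{d'}\ge64$.

For small $c_1$ and $c$, Markov's inequality shows that all hypotheses hold with probability at least $0.9$. Finally, $\kappa=1+h\le\bar\kappa$, and
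$$\upsilon l(1+h)\ge\frac{c_1^2}2\,s^2l\Big(1+\sqrt{\frac dm}\Big)\min\Big\{\bar\kappa,\ 1+\sqrt{\frac dN}\Big\}.$$
Inequality (16) completes the proof. ∎

### 7.3 Proof of Proposition 1

Let $\Gamma_i=(X_i^\top X_i)^{-1}$. Let $\Gamma_0$ maximize $\log\det$ over the convex hull of $\Gamma_1,\dots,\Gamma_m$. First-order optimality in the direction of $\Gamma_i$ gives $\operatorname{Tr}(\Gamma_0^{-1}\Gamma_i)\le d$. Put
$$\Lambda=\Gamma_0+\frac1m\sum_{i=1}^m\Gamma_i.$$
On the event (8), we have $\Sigma_T\preceq\frac4{rn_S}\Lambda^{-1}$.

Given the designs, $G=\Lambda^{-1/2}F$ is a centered Gaussian matrix with
$$\mathbb EGG^\top\preceq\sigma^2mI,\qquad\mathbb EG^\top G\preceq\sigma^2dI.$$
The matrix Gaussian series inequality [23, Theorem 1.5] gives
$$\mathbb P(\|G\|\ge x)\le(d+m)\exp\Big(-\frac{x^2}{2\sigma^2\max\{m,d\}}\Big).$$
Hence $\|G\|^2\lesssim\sigma^2(d+m)\log((d+m)/\delta)$ with high probability.

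Let $U_j$ hold the top $j$ left singular vectors of $\Lambda^{-1/2}\hat\Theta$, and run (4) on $\mathcal M_{j,0}=\mathcal C(\Lambda^{1/2}U_j)$. Since $\Theta^*$ has rank $l$,
$$\|(I-U_lU_l^\top)\Lambda^{-1/2}\Theta^*\|\le2\|G\|.$$
Applying this to $\alpha=W^\dagger\tilde w$ gives
$$\operatorname{dist}_T^2(V^*\tilde w,\mathcal M_{l,0})\le\frac{16\|G\|^2}{rn_S}\cdot\frac{l\|\tilde w\|^2}m.$$
Conclude with Lemma 3, as in Section 5.2. ∎

## 8 Conclusion

We have determined, up to constants, the best excess risk available to a few-shot learner that receives only the weights of pre-trained linear models. The weights are as useful as the source data when the covariate shift or the conditioning is moderate, or when $m\le\min\{d,N\}$. In other regimes they can be polynomially less useful, and (2) gives the optimal order.

Two cases remain open. Our lower bound for the last term of $\Phi$ covers only $m\le c\,dn_S$. The refinement from $\Phi(\infty)$ to $\Phi(\kappa)$ uses Assumption 4⁺, and we have not determined the exact dependence on $\kappa$ without it.

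## References

[1] N. Singh and S. Diggavi. Representation transfer learning via multiple pre-trained models for linear regression. arXiv:2305.16440, 2023.

[2] S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.

[3] N. Tripuraneni, C. Jin and M. Jordan. Provable meta-learning of linear representations. ICML, 2021.

[4] K. Chua, Q. Lei and J. Lee. How fine-tuning allows for effective meta-learning. NeurIPS, 2021.

[5] X. Niu, L. Su, J. Xu and P. Yang. Collaborative learning with shared linear representations: statistical rates and optimal algorithms. Preprint, 2024.

[6] Y. Tian, Y. Gu and Y. Feng. Learning from similar linear representations: adaptivity, minimaxity, and robustness. JMLR, 2025.

[7] T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

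[8] S. Ding, F. Du and C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.

[9] D. Boharon and Y. Dar. Transfer learning of linear regression with multiple pretrained models: benefiting from more pretrained models via overparameterization debiasing. arXiv:2602.16531, 2026.

[10] Y. Kim, I. Kim and S. Park. Transfer learning for benign overfitting in high-dimensional linear regression. arXiv:2510.15337, 2025.

[11] Y. Shabanzadeh, D. Wu and M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337, 2026.

[12] K. Yata and M. Aoshima. Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. J. Multivariate Anal., 2010.

[13] A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. JMLR, 2023.

[14] X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Prediction in latent factor regression: adaptive PCR and beyond. arXiv:2007.10050, 2020.

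[15] High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

[16] L. Birgé and P. Massart. Gaussian model selection. J. Eur. Math. Soc., 2001.

[17] Y. Baraud, C. Giraud and S. Huet. Gaussian model selection with an unknown variance. Ann. Statist., 2009.

[18] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Trans. Inf. Theory, 2018.

[19] A. Perry, A. Wein, A. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist., 2018.

[20] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.

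[23] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
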